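\documentclass[letterpaper,12pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\NI}{\mathcal{N}}

\title{Kolmogorov Complexity and the Learning Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithmic information theory calls a function simple when it has a short program. Singular Learning Theory calls it simple when a model represents it with a small learning coefficient. We prove that for polynomial models the second property implies the first, and we determine the rate of exchange up to a constant factor. If a model $F$ of degree $D$ computes a Boolean function $f$ at a real parameter with local learning coefficient $\lambda$, then the Kolmogorov complexity of $f$ satisfies
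\[
\KC(f\mid F)\ \le\ 4D\lambda+2\log_2(1+4D\lambda)+O(1).
\]
The bound does not depend on the number of parameters, on their size or precision, or on the number of inputs. Conversely, every code with words of length at most $D/16$ is realised by a model of degree at most $D$ in which $D\lambda$ is at most $12$ times the word length. For real-valued outputs, the functions with learning coefficient at most $\lambda$ lie on a variety of dimension at most $2\lambda$ whose degree is bounded in terms of $D$ and $\lambda$ alone. From this we obtain a free energy bound for the Solomonoff distribution, with leading term $\lambda\log n$ and an explicit remainder, which holds for every string and every sample size. The Bayesian evidence satisfies no such bound. The proofs pass to complex parameters and use Nadel's vanishing theorem.
\end{abstract}

\section{Introduction}

Solomonoff's theory of induction ranks hypotheses by the lengths of their shortest programs. A computable environment $\nu$ enters the \emph{Solomonoff distribution} $M$ with weight of order at least $2^{-\KC(\nu)}$, where $\KC$ is Kolmogorov complexity, and the universal agent AIXI inherits this preference \cite{HQC}.

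Bayesian statistics has a ranking of its own. Given a model $p(\cdot\mid w)$ with parameter $w\in\bb R^d$, Singular Learning Theory (SLT) expands the evidence $Z_n$ of $n$ i.i.d.\ samples as
\[
-\log Z_n=nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_{\bb P}(1),
\]
with $L_n$ the empirical loss and $w_0$ an optimal parameter \cite{Watanabe}. The \emph{learning coefficient} $\lambda$ and its multiplicity $m$ are invariants of a singularity. The local version of $\lambda$ is used to measure the complexity of trained networks \cite{Lau}, and it can be far smaller than $d/2$.

Troiani and Murfet \cite{TM} connected the two rankings. They built a monotone machine whose output law is within a constant factor of the evidence, and concluded that
\begin{equation}\label{eq:TM}
-\log M(X^n)\ \le\ nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_{\bb P}(1).
\end{equation}
So $\lambda$ limits the rate at which the code length grows. This does not yet compare $\lambda$ with the complexity of the hypothesis. If the true distribution $q=p(\cdot\mid w_0)$ is computable, then $-\log M(X^n)-nL_n(w_0)$ never exceeds $\KC(q)\log2+O(1)$, and \eqref{eq:TM} gives no information on $\KC(q)$, because its remainder may depend on $q$. For the same reason it says nothing at a given $n$, and in particular nothing when $d$ exceeds $n$. The basic question remains: \emph{must a function with a small learning coefficient have a short program?}

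We answer this for models whose outputs are polynomials of degree at most $D$ in the parameters. These include finite mixtures and Bayesian networks with hidden variables on finite alphabets, deep linear and polynomial networks, and programs with noisy instructions. Write $F(w)$ for the table of all outputs of the model at $w$, and $\lambda=\lambda(w)$ for the local learning coefficient. If $F(w)$ is a Boolean table $f$, then (Theorem~\ref{thm:main})
\begin{equation}\label{eq:intro-main}
\KC(f\mid F)\ \le\ 4D\lambda+2\log_2(1+4D\lambda)+O(1),
\end{equation}
where the $O(1)$ depends only on the reference machine. The parameter $w$ may be any real vector, computable or not. The term $4D\lambda$ cannot be lowered below $(D+1)\lambda$ (Example~\ref{ex:flat}). Moreover an arbitrary code, such as the one given by a universal machine, can be imitated by learning coefficients for all words of length up to $D/16$ (Theorem~\ref{thm:converse}). In this sense $D\lambda$ is a description length.

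The difficulty is that $\lambda(w)$ describes an arbitrarily small neighbourhood of $w$, whereas \eqref{eq:intro-main} requires a global count of the tables that have small learning coefficient. The natural way to count is to show that each such table receives a large share of the prior, but this is false (Example~\ref{ex:evidence}).

Our argument has two steps, both in the complex parameter space. First, we show that at \emph{every} parameter with small learning coefficient, one and the same function fails to be integrable. This function is built from the minors of the Jacobian of $F$, or in the Boolean case from the polynomials $F_i^2-F_i$, and it does not depend on the table being computed (Lemma~\ref{lem:chart}). Second, Nadel's vanishing theorem bounds the degree of such a non-integrability locus independently of $d$ (Lemma~\ref{lem:degree}).

The same geometry controls tables with arbitrary real entries, and yields a finite-sample counterpart of \eqref{eq:TM}. For a sequence model with description $\mathfrak m$, every $n$, every string $z$ of $n$ symbols, and every $w$ at which the probabilities are at least $1/B$ or the logits are bounded by $B$, we prove (Theorem~\ref{thm:free-energy})
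\begin{align*}
-\log M(z)\ \le\ {}&nL_n(w)+\lambda\log(nB^2)+CD\lambda\log(2D+2\lambda)\\
&+2\log\log(4n)+\KC(\mathfrak m,B)\log2+O(1),
\end{align*}
with $C$ an absolute constant. Nothing is assumed about the origin of $z$. The number of parameters enters only through the description of the model, so that for a fixed family of architectures it costs $O(\log d)$.

Appendices~\ref{app:ait}, \ref{app:slt} and~\ref{app:ag} collect the facts we use from algorithmic information theory, SLT and algebraic geometry. Earlier work is discussed in Remarks~\ref{rem:TM}--\ref{rem:geometry}.

\section{Counting singularities: program length and the learning coefficient}

Throughout, $\log$ is the natural logarithm, $\bb B=\{0,1\}$, and $\ell(\alpha)$ is the length of a string $\alpha$. The letter $C$ denotes an absolute constant, and $O(1)$ a quantity bounded in terms of the reference machines alone. A \emph{variety} is a Zariski closed subset of a complex affine space, and its \emph{degree} is the sum of the degrees of all its irreducible components.

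\subsection{Polynomial models}

\begin{definition}\label{def:model}
A \emph{polynomial model} of degree at most $D$ is a nonconstant map
\[
F=(F_i)_{i\in I}:\bb R^d\longrightarrow\bb R^I,
\]
where $I$ is a finite set and each $F_i$ is a polynomial of degree at most $D$ with rational coefficients. We call $F(w)$ the \emph{table} computed at $w$, and we also write $F$ for the extension to $\bb C^d$. Tables carry the supremum norm $\|\cdot\|$.
\end{definition}

\begin{definition}\label{def:llc}
For $w\in\bb R^d$ put $H_w(w'):=\sum_{i\in I}(F_i(w')-F_i(w))^2$. The \emph{local learning coefficient} at $w$ is
\[
\lambda(w):=\sup\{\,t\ge0\mid H_w^{-t}\text{ is integrable on some neighbourhood of $w$ in }\bb R^d\,\}.
\]
\end{definition}

Appendix~\ref{app:slt} compares this with the definitions by Kullback--Leibler divergence.

\begin{definition}\label{def:sequence-model}
A \emph{polynomial sequence model} is given by the data:
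\begin{itemize}
\item an alphabet $\bb B^b$ and a finite set $\mathcal X$ of contexts;
\item a program assigning a context $x_t\in\mathcal X$ to each history $z_1\cdots z_{t-1}$;
\item a polynomial model $F$ with $I=\mathcal X\times\bb B^b$;
\item one of the following two rules for turning a table $y$ into probabilities, with its sets $\mathcal C_B$ of \emph{$B$-bounded} tables, for integers $B\ge1$:
\begin{align*}
\text{direct:}\quad&p(\sigma\mid x,y)=y_{x,\sigma},
&\mathcal C_B&=\Bigl\{y\Bigm| y_{x,\sigma}\ge\tfrac1B,\ \textstyle\sum_\sigma y_{x,\sigma}=1\Bigr\};\\
\text{softmax:}\quad&p(\sigma\mid x,y)=\frac{e^{y_{x,\sigma}}}{\sum_\tau e^{y_{x,\tau}}},
&\mathcal C_B&=[-B,B]^I.
\end{align*}
\end{itemize}
We write $\mathfrak m$ for a binary encoding of these data. For $z\in(\bb B^b)^n$ set
\[
p(z\mid y):=\prod_{t=1}^np(z_t\mid x_t,y),\qquad L_n(w):=-\tfrac1n\log p(z\mid F(w)).
\]
\end{definition}

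A single context gives an i.i.d.\ model. Taking the context to be the last few symbols gives a language model with a finite window.

\begin{example}\label{ex:programs}
Consider a machine with a program tape of $d$ cells. On an input $x$ from a finite set it makes at most $D$ queries to this tape and then outputs a bit. Suppose each query to cell $i$ independently returns $1$ with probability $w_i$. The probability $F_x(w)$ of output $1$ is a polynomial of degree at most $D$. If a program $w\in\bb B^d$ only ever consults its first $k$ cells, then $F$ is constant on an affine subspace of codimension $k$ through $w$. Hence $\lambda(w)\le k/2$, however large $d$ is. So short programs have small learning coefficients. Our subject is the opposite implication.
\end{example}

\begin{example}\label{ex:flat}
For an integer $\mu\ge1$ let
\[
\psi(t):=\int_0^tu^{\mu-1}(1-u)^{\mu-1}\,du\Big/\int_0^1u^{\mu-1}(1-u)^{\mu-1}\,du,
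\]
and put $F(w):=(\psi(w_1),\dots,\psi(w_d))$, a model of degree $D=2\mu-1$. At each $w\in\bb B^d$ we have $F(w)=w$, and $H_w(w')$ is comparable to $\sum_i(w_i'-w_i)^{2\mu}$ near $w$. Thus $\lambda(w)=d/(2\mu)$. There are $2^d$ such tables, so one of them has
\[
\KC(F(w)\mid F)\ \ge\ d\ =\ (D+1)\lambda(w).
\]
In particular no function of $\lambda$ alone bounds Kolmogorov complexity in all analytic models.
\end{example}

\subsection{Non-integrability loci}

\begin{definition}
Let $g=(g_j)$ be a finite list of polynomials on $\bb C^d$, not all zero, and let $\kappa>0$ be rational. The \emph{non-integrability locus} $\NI(g,\kappa)$ is the set of $v\in\bb C^d$ such that $(\sum_j|g_j|^2)^{-\kappa}$ is integrable on no neighbourhood of $v$ in $\bb C^d$.
\end{definition}

Every $g_j$ vanishes on $\NI(g,\kappa)$. This set is the zero set of a multiplier ideal, and hence a variety (Theorem~\ref{thm:multiplier}).

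\begin{lemma}\label{lem:degree}
Suppose the $g_j$ have degree at most $E$, and let $T=\lfloor\kappa E\rfloor$. For each $e\ge1$, the degrees of the components of $\NI(g,\kappa)$ of codimension $e$ sum to at most $\binom Te$. In particular every component has codimension at most $T$, and
\[
\deg\NI(g,\kappa)\le2^T.
\]
\end{lemma}

\begin{proof}
Let $\delta$ be the sum in question, where $e\le d$, and let $L\subseteq\bb C^d$ be a general affine subspace of dimension $e$. The components of codimension $e$ meet $L$ in $\delta$ distinct points, each of them isolated in $L\cap\NI(g,\kappa)$. By Theorem~\ref{thm:multiplier}(2),
\[
L\cap\NI(g,\kappa)=\NI(g|_L,\kappa).
\]
Complete $L$ to $\bb P^e$. Let $\mathfrak a$ be the ideal sheaf generated by the homogenisations of the $g_j|_L$ to degree $E$, and let $\mathcal J=\mathcal J(\mathfrak a^\kappa)$. The scheme defined by $\mathcal J$ has at least $\delta$ isolated points. Since $T+1>\kappa E$, Theorem~\ref{thm:multiplier}(3) gives $H^1(\bb P^e,\mathcal J(T-e))=0$. Therefore the restriction map
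\[
H^0\bigl(\bb P^e,\mathcal O(T-e)\bigr)\longrightarrow H^0\bigl(\bb P^e,(\mathcal O/\mathcal J)(T-e)\bigr)
\]
is surjective. Its target has dimension at least $\delta$. Its source has dimension $\binom Te$, which is zero for $e>T$.
\end{proof}

\begin{lemma}\label{lem:chart}
Let $F$ be a polynomial model and $w\in\bb R^d$. Then $\lambda=\lambda(w)$ is a positive rational number, and $w\in\NI(g,\kappa)$ in each of the following cases, provided the $g_j$ are not all zero:
\begin{enumerate}
\item the $g_j$ lie in the ideal generated by the $F_i-F_i(w)$, and $\kappa\ge2\lambda$;
\item the $g_j$ are the $s\times s$ minors of the Jacobian matrix of $F$, for an integer $s>2\lambda$, and $\kappa\ge2\lambda/(s-2\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:resolution} to $H_w$ and choose a chart and a coordinate at which the minimum is attained. We obtain a real analytic map $\pi$, defined near $0\in\bb R^d$, such that $\pi(0)=w$ and
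\[
H_w(\pi(u))=\prod_iu_i^{2a_i},\qquad
\det\pi'(u)=\beta(u)\prod_iu_i^{l_i},\qquad
l_1+1=2\lambda a_1,
\]
where $\beta(0)\ne0$ and $a_1\ge1$. So $\lambda$ is positive and rational. For small real $u$ we have $|F_i(\pi(u))-F_i(w)|\le|u_1|^{a_1}$. Hence, as power series,
\begin{equation}\label{eq:divides}
u_1^{a_1}\ \text{ divides }\ F_i\circ\pi-F_i(w)\qquad\text{for all }i\in I.
\end{equation}

Extend $\pi$ holomorphically to a neighbourhood of $0\in\bb C^d$. We claim that
\begin{equation}\label{eq:criterion}
\text{if $u_1^{a}$ divides every $g_j\circ\pi$ and $\kappa a\ge l_1+1$, then $w\in\NI(g,\kappa)$.}
\end{equation}
Let $U$ be a neighbourhood of $w$ in $\bb C^d$. Choose a small closed polydisc $P$ about $0$ with $\pi(P)\subseteq U$ and $\beta\neq0$ on $P$. The fibres of $\pi|_P$ have at most $J$ connected components, for some finite $J$ \cite[Theorem~3.14]{BM}. A point at which $\det\pi'\ne0$ is isolated in its fibre, so each fibre contains at most $J$ such points. By the change of variables formula there is $c>0$ with
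\begin{align*}
J\int_U\Bigl(\sum_j|g_j|^2\Bigr)^{-\kappa}
&\ge\int_P\Bigl(\sum_j|g_j\circ\pi|^2\Bigr)^{-\kappa}|\det\pi'|^2\\
&\ge c\int_P|u_1|^{2l_1-2\kappa a}\prod_{i\ge2}|u_i|^{2l_i}.
\end{align*}
The last integral is infinite because $2l_1-2\kappa a\le-2$. This proves \eqref{eq:criterion}.

Case (1) follows from \eqref{eq:divides} and \eqref{eq:criterion} with $a=a_1$.

For case (2), let $g_j$ be a minor. Let $\Phi:\bb C^d\to\bb C^d$ consist of the $s$ functions $F_i$ indexed by its rows, followed by the $d-s$ coordinates not indexed by its columns. Then $\det\Phi'=\pm g_j$. Multiply the first column of the Jacobian matrix of $\Phi\circ\pi$ by $u_1$. By \eqref{eq:divides}, every entry in the first $s$ rows is now divisible by $u_1^{a_1}$. Taking determinants,
\[
u_1^{sa_1}\ \text{ divides }\ u_1\cdot(g_j\circ\pi)\cdot\det\pi'.
\]
So $u_1^a$ divides $g_j\circ\pi$ for $a=sa_1-l_1-1=(s-2\lambda)a_1$. Since $\kappa a\ge2\lambda a_1=l_1+1$, \eqref{eq:criterion} applies.
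\end{proof}

\subsection{The tables with small learning coefficient}

We enclose these tables in two varieties. The first has the better degree and the second has the better dimension.

\begin{theorem}\label{thm:variety}
Let $F$ be a polynomial model of degree at most $D$. Let $\Lambda>0$ be rational and $s=\lceil4\Lambda\rceil$. The set $\{F(w)\mid\lambda(w)\le\Lambda\}$ is contained in a variety $V\subseteq\bb C^I$ with
\[
\dim V\le s-1,\qquad\deg V\le D^{s-1}\,2^{4D\Lambda}.
\]
Equations for $V$ over $\bb Q$ can be computed from $F$ and $\Lambda$.
\end{theorem}

\begin{proof}
Let $g$ list the $s\times s$ minors of the Jacobian of $F$. If none of them is nonzero, put $X=\bb C^d$. Otherwise put $X=\NI(g,\kappa)$ with $\kappa=2\Lambda/(s-2\Lambda)$. By Lemma~\ref{lem:chart}(2), $X$ contains every $w$ with $\lambda(w)\le\Lambda$. The minors have degree at most $sD$, and $\kappa sD\le4D\Lambda$ because $s\ge4\Lambda$. By Lemma~\ref{lem:degree}, $\deg X\le2^{4D\Lambda}$.

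Let $V$ be the Zariski closure of $F(X)$. The Jacobian has rank at most $s-1$ at every point of $X$, so Theorem~\ref{thm:bezout}(2) gives both bounds. Equations are obtained from Theorem~\ref{thm:multiplier}(4) and elimination.
\end{proof}

\begin{definition}\label{def:Yk}
For an integer $k\ge1$ put
\[
r:=\lfloor k/D\rfloor,\qquad N:=\binom{k+D}D,\qquad C_k:=\bigl((r+1)D\bigr)^k\,(23DN^2)^r.
\]
Let $Y_k$ be the set of $y\in\bb R^I$ for which the variety
\[
X_y:=\{v\in\bb C^d\mid F(v)=y,\ \operatorname{rank}F'(v)\le r\}
\]
is nonempty and has codimension at most $k$.
\end{definition}

Since $N\le(e(r+2))^D$ and $rD\le k$, we have
\begin{equation}\label{eq:constants}
\log\bigl(C_k(3N)^r\bigr)\le Ck\log(2D+r).
\end{equation}
A variety has dimension at least $j$ exactly when its projection to some $j$ coordinates has nonempty interior. So quantifier elimination \cite{BPR} produces a semialgebraic description of $Y_k$ over $\bb Q$. In particular the algebraic points of $Y_k$, or of its intersection with a rational polytope, are dense in that set and can be enumerated.

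\begin{theorem}\label{thm:Yk}
Let $F$ be a polynomial model of degree at most $D$.
\begin{enumerate}
\item If $w\in\bb R^d$ and $k=\lfloor2D\lambda(w)\rfloor$, then $k\ge1$, $r=\lfloor2\lambda(w)\rfloor$, and $F(w)\in Y_k$.
\item The set $Y_k$ spans a vector space of dimension at most $N$. It is contained in a variety of dimension at most $r$ and degree at most $((r+1)D)^kD^r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Write $\lambda=\lambda(w)$. The identity $\lfloor k/D\rfloor=\lfloor2\lambda\rfloor$ holds because $D$ is an integer. Put $g_i=F_i-F_i(w)$. By Lemma~\ref{lem:chart}(1) the proper subvariety $\NI(g,2\lambda)$ contains $w$, and by Lemma~\ref{lem:degree} its codimension is at most $k$. Hence $k\ge1$.

It remains to show that $\NI(g,2\lambda)\subseteq X_{F(w)}$. Let $v$ be a common zero of the $g_i$ at which $F'$ has rank at least $r+1$. Then $r+1$ of the $g_i$ are part of a system of holomorphic coordinates at $v$. As $2\lambda<r+1$, the function $(\sum|g_i|^2)^{-2\lambda}$ is integrable near $v$, so $v\notin\NI(g,2\lambda)$.

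(2) For each $y\in Y_k$, a general affine subspace of $\bb C^d$ of dimension $\min(k,d)$ meets $X_y$. Countably many general conditions can be met at once over $\bb C$. So a single such subspace $L$ meets $X_y$ for all $y$ in a countable dense subset of $Y_k$. Put
\[
X:=\{v\in L\mid\operatorname{rank}F'(v)\le r\}.
\]
The Zariski closure of $F(X)$ contains the dense subset, and therefore contains $Y_k$. The set $X$ is cut out in $L$ by polynomials of degree at most $(r+1)D$. Theorem~\ref{thm:bezout}(1) and (2) now give the bounds on dimension and degree. Finally $F(L)$ lies in the span of the coefficient vectors of $F|_L$, and there are at most $N$ of these.
\end{proof}

The proof shows that a random complex affine subspace of dimension $\min(d,\lfloor2D\lambda(w)\rfloor)$, drawn from any distribution with a density, almost surely contains a parameter computing exactly the table $F(w)$.

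\begin{lemma}\label{lem:packing}
Let $0<\varepsilon\le R$. A subset of $Y_k\cap[-R,R]^I$ whose points are at mutual distance at least $\varepsilon$ has at most $C_k(R/\varepsilon)^r$ elements.
\end{lemma}

\begin{proof}
By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$. Take such coordinates on the span of $Y_k$ and divide them by $\sqrt N$. The given points become points $y_i$ in the Euclidean unit ball of a space of dimension at most $N$, at mutual Euclidean distance at least $\rho:=\varepsilon/(RN)\le1$.

Let $t$ be the least odd integer with $t\ge10/\rho$, and set $Q(a):=\sin(t\arcsin a)/(ta)$. This is an even polynomial of degree $t-1$, with $Q(0)=1$ and $|Q(a)|\le1/(ta)$ for $0<a\le1$. Hence
\[
P_i(y):=Q\bigl(|y-y_i|/2\bigr)^{N+1}
\]
is a polynomial of degree $\tau=(N+1)(t-1)\le22N/\rho$, and $P_i(y_i)=1$. By comparing volumes, for each $l\ge0$ there are at most $(5\cdot2^l)^N$ points $y_j$ with $2^l\rho\le|y_j-y_i|<2^{l+1}\rho$. At each of them $|P_i(y_j)|\le(5\cdot2^l)^{-N-1}$. Thus
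\[
\sum_{j\ne i}|P_i(y_j)|\le\sum_{l\ge0}\frac1{5\cdot2^l}<1,
\]
and the matrix $(P_i(y_j))$ is invertible.

Extend the $P_i$ to $\bb C^I$ by a linear projection. Their restrictions to the variety $V$ of Theorem~\ref{thm:Yk}(2) are linearly independent. By Theorem~\ref{thm:bezout}(3), their number is at most
\[
\deg V\cdot(\tau+1)^r\le\bigl((r+1)D\bigr)^kD^r\,(23N^2R/\varepsilon)^r=C_k(R/\varepsilon)^r.\qedhere
\]
\end{proof}

\subsection{Description length}

In the conditional complexities below, the encoding of $F$ includes the degree bound $D$.

\begin{theorem}\label{thm:main}
Let $F$ be a polynomial model of degree at most $D$. Let $w\in\bb R^d$, and write $f=F(w)$ and $\lambda=\lambda(w)$.
\begin{enumerate}
\item If $f\in\bb B^I$, then
\[
\KC(f\mid F)\le4D\lambda+2\log_2(1+4D\lambda)+O(1).
\]
For rational $\Lambda>0$, at most $2^{4D\Lambda}$ Boolean tables are computed at parameters with learning coefficient at most $\Lambda$.
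\item If $f\in\Sigma^I$ for a finite set $\Sigma\subset\bb Q$, then
\[
\KC(f\mid F,\Sigma)\le4\lambda\bigl(D+\log_2(D|\Sigma|)\bigr)+2\log_2(1+4D\lambda)+O(1).
\]
\item If $\|f\|\le R$, where $0<\varepsilon\le R$ are rational, then some $\hat f\in\bb Q^I$ satisfies $\|\hat f-f\|\le\varepsilon$ and
\[
\KC(\hat f\mid F,R,\varepsilon)\le\lfloor2\lambda\rfloor\log_2(R/\varepsilon)+CD\lambda\log(2D+2\lambda)+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $g_i=F_i^2-F_i$; these are not all zero since $F$ is nonconstant. If $F(w')$ is Boolean, then
\[
g_i=\bigl(F_i-F_i(w')\bigr)\bigl(F_i+F_i(w')-1\bigr).
\]
If also $\lambda(w')\le\Lambda$, Lemma~\ref{lem:chart}(1) gives $w'\in X:=\NI(g,2\Lambda)$. By Lemma~\ref{lem:degree}, $X$ has at most $2^{4D\Lambda}$ irreducible components. On $X$ the map $F$ takes values in the finite set $\bb B^I$, so it is constant on each component. Hence $|F(X)|\le2^{4D\Lambda}$, which is the counting statement.

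Now take $j=\lceil4D\lambda\rceil$ and $\Lambda=j/(4D)$. From $F$ and $j$ one can compute equations for $X$, and then decide which Boolean tables belong to $F(X)$. This produces a list of at most $2^j$ tables that includes $f$. Apply Lemma~\ref{lem:ait}(1).

(2) Take the same $j$ and $\Lambda$, and let $V$ and $s$ be as in Theorem~\ref{thm:variety}. Here $s=\lceil j/D\rceil=\lceil4\lambda\rceil$, so $s-1<4\lambda$. The set $\Sigma^I$ is cut out by polynomials of degree $|\Sigma|$. By Theorem~\ref{thm:bezout}(1),
\[
|V\cap\Sigma^I|\le(D|\Sigma|)^{s-1}\,2^j.
\]
This set contains $f$ and can be listed from $F$, $\Sigma$ and $j$. Apply Lemma~\ref{lem:ait}(1).

(3) Let $k=\lfloor2D\lambda\rfloor$, so that $f\in Y_k$ and $r=\lfloor2\lambda\rfloor$. Enumerate the algebraic points of $Y_k\cap[-R,R]^I$. Keep a point if it is at distance at least $\varepsilon/3$ from all points kept before it, and in that case output a rational table within $\varepsilon/3$ of it. By Lemma~\ref{lem:packing} there are at most $C_k(3R/\varepsilon)^r$ outputs. By density one of them is within $\varepsilon$ of $f$. Apply Lemma~\ref{lem:ait}(1) and \eqref{eq:constants}.
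\end{proof}

Example~\ref{ex:flat} shows that the term $4D\lambda$ is optimal within a factor of $4$. For the identity map of $\bb R^d$ we have $\lambda=d/2$. Counting its tables shows that the term in $\log_2|\Sigma|$ is optimal within a factor of $2$, and that the coefficient of $\log_2(R/\varepsilon)$ is exact.

The next theorem says more: up to a constant factor, and for short words, counting is the only constraint on which tables can have small learning coefficients.

\begin{theorem}\label{thm:converse}
Let $D\ge16$, and let $\alpha\mapsto f_\alpha\in\bb Q^I$ be any nonconstant assignment of tables to the binary strings with $1\le\ell(\alpha)\le D/16$. There are a polynomial model $F$ of degree at most $D$ and parameters $w_\alpha$ such that, for all $\alpha$,
\[
F(w_\alpha)=f_\alpha,\qquad D\,\lambda(w_\alpha)\le12\,\ell(\alpha).
\]
\end{theorem}

\begin{proof}
Put $\alpha$ in class $j$ if $2^{j-1}\le\ell(\alpha)<2^j$, and pad it to the word $\bar\alpha=\alpha10\cdots0$ of length $2^j$. The classes that occur are $j=1,\dots,J$, with $2^J\le D/8$. Set
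\[
\mu=\lceil D/8\rceil,\qquad\mu_j=\lceil D/2^{j+2}\rceil\le D/2^{j+1}.
\]

Fix $j$. By the Chinese remainder theorem there is a polynomial map $F^{(j)}$ in the variables $w_1,\dots,w_{2^j}$, with rational coefficients, such that $F^{(j)}-f_\alpha$ vanishes to order at least $\mu$ at $\bar\alpha$ for every $\alpha$ in class $j$. Expand it in the basis
\[
\prod_iw_i^{\epsilon_i}(w_i^2-w_i)^{\gamma_i},\qquad\epsilon_i\in\{0,1\},\quad\gamma_i\ge0.
\]
The terms with $\sum_i\gamma_i\ge\mu$ vanish to order at least $\mu$ at every vertex of the cube, so we may delete them. Then $\deg F^{(j)}\le2^j+2(\mu-1)\le3D/8$.

Introduce one further parameter $t$. Hermite interpolation gives polynomials $\chi_1,\dots,\chi_J$ in $t$, of degree less than $\sum_j\mu_j\le D/2$, such that $\chi_{j'}-\delta_{jj'}$ vanishes to order at least $\mu_j$ at $t=j$. Define
\[
F(t,w_1,\dots,w_{2^J}):=\sum_j\chi_j(t)\,F^{(j)}(w_1,\dots,w_{2^j}).
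\]
This has degree at most $D$. For $\alpha$ in class $j$ put $w_\alpha=(j,\bar\alpha,0,\dots,0)$. Then $F(w_\alpha)=f_\alpha$, and near $w_\alpha$ the function $H_{w_\alpha}$ is at most a constant times
\[
(t-j)^{2\mu_j}+\sum_{i\le2^j}(w_i-\bar\alpha_i)^{2\mu}.
\]
The integrability threshold of this sum of powers is $1/(2\mu_j)+2^j/(2\mu)$. Therefore
\[
\lambda(w_\alpha)\le\frac{2^{j+1}}D+\frac{2^{j+2}}D\le\frac{12\,\ell(\alpha)}D.\qedhere
\]
\end{proof}

For instance, let $f_\alpha$ be the output of the reference prefix machine on $\alpha$ whenever that output is a table in $\bb Q^I$. We obtain a model in which every table with $\KC(f)\le D/16$ is computed at a parameter with $D\lambda\le12\,\KC(f)$.

\subsection{The free energy at every sample size}

\begin{corollary}\label{cor:discrete}
Let $\mathfrak m$ be a polynomial sequence model of degree at most $D$ and let $\Sigma\subset\bb Q$ be finite. Suppose $F(w)\in\Sigma^I$, and in the direct case suppose that it is a table of probability distributions. Then for every $n$ and every $z\in(\bb B^b)^n$,
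\[
-\log M(z)\le nL_n(w)+C\lambda(w)\bigl(D+\log|\Sigma|\bigr)+\KC(\mathfrak m,\Sigma)\log2+O(1).
\]
\end{corollary}

\begin{proof}
The measure $p(\cdot\mid F(w))$ is computable from $\mathfrak m$ and $F(w)$. Combine Theorem~\ref{thm:main}(2) with Lemma~\ref{lem:ait}(2).
\end{proof}

For a discrete table, then, the learning coefficient bounds the excess code length for all time. A general table has to be described with increasing precision, and this is the source of the term $\lambda\log n$.

\begin{lemma}\label{lem:shtarkov}
For a polynomial sequence model and all integers $k,B,n\ge1$,
\[
\sum_{z\in(\bb B^b)^n}\ \sup_{y\in Y_k\cap\mathcal C_B}p(z\mid y)\ \le\ 4C_k\bigl(2BN\sqrt n\bigr)^r,
\]
where the supremum over the empty set is $0$.
\end{lemma}

\begin{proof}
Let $Y=Y_k\cap\mathcal C_B$. We may assume that $Y$ has at least two points. Let $E$ be the span of the differences of points of $Y$, and let $e_1,\dots,e_{N_0}$ be an Auerbach basis of $E$. By Theorem~\ref{thm:Yk}(2), $N_0\le N$. Put $(R,G)=(1,B)$ in the direct case and $(R,G)=(B,2)$ in the softmax case, so that $Y\subseteq[-R,R]^I$.

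The function $y\mapsto\log p(\sigma\mid x,y)$ is concave on $\mathcal C_B$. In the two cases its derivative in a direction $h\in E$ is, respectively,
\[
\frac{h_{x,\sigma}}{y_{x,\sigma}}\qquad\text{and}\qquad h_{x,\sigma}-\sum_\tau p(\tau\mid x,y)\,h_{x,\tau}.
\]
In both cases the derivative has absolute value at most $G\|h\|$, and has mean zero when $\sigma\sim p(\cdot\mid x,y)$. In the direct case this uses $\sum_\sigma h_{x,\sigma}=0$.

Fix $y\in Y$ and let $\Gamma_z(h)$ be the derivative of $\log p(z\mid\cdot)$ at $y$ in the direction $h$. For $z\sim p(\cdot\mid y)$, the variable $\Gamma_z(e_j)$ is a sum of $n$ martingale differences bounded by $G$. The Azuma--Hoeffding bound on the moment generating function gives
\[
\bb E\exp\bigl(|\Gamma_z(e_j)|/(G\sqrt n)\bigr)\le2e^{1/2}\le4.
\]
Let $\varepsilon=1/(NG\sqrt n)$. If $y'\in Y$ and $\|y'-y\|\le\varepsilon$, then by concavity of the log-likelihood and convexity of the exponential,
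\[
\frac{p(z\mid y')}{p(z\mid y)}\le e^{\Gamma_z(y'-y)}
\le\exp\Bigl(\varepsilon\sum_j|\Gamma_z(e_j)|\Bigr)
\le\frac1{N_0}\sum_j\exp\frac{|\Gamma_z(e_j)|}{G\sqrt n}.
\]
So $\sum_z\sup_{y'}p(z\mid y')\le4$, the supremum being over these $y'$.

The balls of radius $\varepsilon$ about a maximal $\varepsilon$-separated subset of $Y$ cover $Y$. By Lemma~\ref{lem:packing} there are at most $C_k(R/\varepsilon)^r$ of them, and $R/\varepsilon\le2BN\sqrt n$.
\end{proof}

\begin{theorem}\label{thm:free-energy}
Let $\mathfrak m$ be a polynomial sequence model of degree at most $D$. Let $w\in\bb R^d$ satisfy $F(w)\in\mathcal C_B$, and write $\lambda=\lambda(w)$. For every $n\ge1$ and every $z\in(\bb B^b)^n$,
\begin{align*}
-\log M(z)\ \le\ {}&nL_n(w)+\frac{\lfloor2\lambda\rfloor}2\log(nB^2)+CD\lambda\log(2D+2\lambda)\\
&+2\log\log(4n)+\KC(\mathfrak m,B)\log2+O(1).
\end{align*}
\end{theorem}

\begin{proof}
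For $k\ge1$, $j\ge0$ and $z'\in(\bb B^b)^{2^j}$, define
\[
Q_{k,j}(z'):=\frac{\sup_{y\in Y_k\cap\mathcal C_B}p(z'\mid y)}{4C_k(2BN2^{j/2})^r},
\]
where $r$ and $N$ depend on $k$ as in Definition~\ref{def:Yk}. On shorter binary strings define $Q_{k,j}$ by summing over extensions, and on longer ones let it be zero. By Lemma~\ref{lem:shtarkov} this is a semimeasure. The supremum can be taken over algebraic points, so
\[
Q:=\sum_{k\ge1}\sum_{j\ge0}\frac{Q_{k,j}}{k(k+1)(j+1)(j+2)}
\]
is a semimeasure, lower semicomputable uniformly in $(\mathfrak m,B)$. It depends on none of $w$, $n$ and $z$.

Take $k=\lfloor2D\lambda\rfloor$ and $j=\lceil\log_2n\rceil$. By Theorem~\ref{thm:Yk}(1), $F(w)\in Y_k\cap\mathcal C_B$ and $r=\lfloor2\lambda\rfloor$. Summing over the extensions of $z$ and using $2^j<2n$,
\[
Q_{k,j}(z)\ge\frac{p(z\mid F(w))}{4C_k(3N)^r(nB^2)^{r/2}}.
\]
Now apply \eqref{eq:constants} and Lemma~\ref{lem:ait}(2). The weights contribute $\log(k(k+1))\le k$ and $\log((j+1)(j+2))\le2\log\log(4n)+O(1)$.
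\end{proof}

The coefficient of $\log n$ is optimal for regular models \cite{Rissanen}. A term of order $D\lambda$ is also necessary. To see this take $b=1$, let the context be the position modulo $d$, and set $p(1\mid i,F(w))=\frac14+\frac12\psi(w_i)$ with $\psi$ as in Example~\ref{ex:flat}. Some $z\in\bb B^d$ has $M(z)\le2^{-d}$. For $n=d$ and $w=z$ this gives
\[
-\log M(z)-nL_n(w)\ \ge\ d\log\tfrac32\ =\ (D+1)\lambda(w)\log\tfrac32.
\]

\begin{example}\label{ex:evidence}
Theorem~\ref{thm:free-energy} fails if $M$ is replaced by the Bayesian evidence. Take $b=1$, one context, the uniform prior on $[-1,1]^d$, and
\[
p(1\mid w)=\frac14+\frac1{2d}\sum_iw_i^2,\qquad w_0=(\tfrac12,0,\dots,0).
\]
Here $D=2$, $B=4$ and $\KC(\mathfrak m)=O(\log d)$. Both the local and the global learning coefficient of $p(\cdot\mid w_0)$ equal $\frac12$.

Let $n=d$ be divisible by $4$, let $z$ contain $n/4$ ones, and let $P$ be its probability under the Bernoulli($\frac14$) distribution. Since $p(1\mid w_0)=\frac14+\frac1{8n}$, we have $e^{-nL_n(w_0)}\ge P/e$. By Hoeffding's inequality, the set where $p(1\mid w)\le\frac13$ has prior mass at most $e^{-d/18}$, and on it the likelihood of $z$ is at most $P$. Elsewhere Pinsker's inequality bounds the likelihood by $Pe^{-n/72}$. Thus $Z_n\le2Pe^{-n/72}$, and
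\[
-\log Z_n\ \ge\ nL_n(w_0)+\frac n{72}-2.
\]
The right-hand side of Theorem~\ref{thm:free-energy} is $nL_n(w_0)+O(\log n)$.
\end{example}

\begin{remark}\label{rem:TM}
Consider a polynomial i.i.d.\ model satisfying the hypotheses of \cite{TM}, with a true distribution of full support. By Lemma~\ref{lem:compare}, some optimal parameter $w_0$ has $\lambda(w_0)$ at most Watanabe's coefficient. So Theorem~\ref{thm:free-energy} has the leading terms of \eqref{eq:TM}, with an explicit remainder valid for every string. Example~\ref{ex:evidence} shows that no machine whose output law is comparable to the evidence could give this. In two respects \eqref{eq:TM} is not superseded. It applies to analytic models that are not polynomial, and it has the term $-(m-1)\log\log n$ where we have $2\log\log(4n)$. We make no claim that our decoders are efficient.
\end{remark}

\begin{remark}\label{rem:related}
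Clift, Murfet and Wallbridge \cite{CMW} bound the learning coefficient of a smooth relaxation of a universal machine from above in terms of program length; see also \cite{MT}. That is the direction of Example~\ref{ex:programs}, and Theorem~\ref{thm:main} reverses it. Urdshals et al.\ \cite{Urdshals} construct a two-part code with redundancy $\lambda\log n-(m-1)\log\log n+O_{\bb P}(1)$. Learning coefficients also appear in the PAC-Bayes bounds of \cite{WangYang} and the local complexity analysis of \cite{Muta}. Musat \cite{Musat} relates Kolmogorov complexity to a different quantity, the minimum weight norm of a network. We know of no earlier bound on the Kolmogorov complexity of a function, or on $-\log M$ for individual strings, in terms of the learning coefficient and the degree alone. The semimeasures $Q_{k,j}$ follow Shtarkov's construction \cite{Shtarkov}. The statement after Theorem~\ref{thm:Yk} is an exact, complex counterpart of the random subspace experiments of \cite{Li}.
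\end{remark}

\begin{remark}\label{rem:geometry}
The tools from birational geometry are established ones. Lemma~\ref{lem:degree} is the classical use of a vanishing theorem to show that singular points impose independent conditions; compare \cite[Section~10.1]{Laz}. Its codimension bound, for homogeneous ideals at their log canonical threshold, is due to de Fernex, Ein and Musta\c t\u a \cite[Theorem~3.4]{dFEM}. Lemma~\ref{lem:chart}(1) is the known inequality between the complex and real log canonical thresholds \cite{Saito}. The determinant calculation in Lemma~\ref{lem:chart}(2) is close to those relating Jacobian and multiplier ideals in \cite{ELSV}; we use it to treat all fibres of $F$ at once. Covering bounds of the kind in Lemma~\ref{lem:packing} are given for general real varieties in \cite{ZK}. The degree reduction in Theorem~\ref{thm:converse} is the one used for the combinatorial Nullstellensatz with multiplicities \cite{BallSerra}.
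\end{remark}

\appendix

\section{The Solomonoff distribution}\label{app:ait}

A \emph{semimeasure} is a function $Q:\bb B^*\to[0,1]$ with $Q(z)\ge Q(z0)+Q(z1)$. The Solomonoff distribution $M(z)$ is the probability that a fixed universal monotone machine, run on fair random bits, writes an output beginning with $z$. We write $\KC(\cdot\mid\cdot)$ for conditional prefix complexity, in bits, with respect to a fixed universal prefix machine. The following facts are standard \cite{HQC,LV}.

\begin{lemma}\label{lem:ait}
\leavevmode
\begin{enumerate}
\item Suppose a fixed algorithm, given a finite object $\theta$ and an integer $j\ge1$, computes a number $A$ and enumerates at most $A$ objects. Then each of these objects $f$ satisfies $\KC(f\mid\theta)\le\log_2A+2\log_2j+O(1)$.
\item Suppose a fixed algorithm, given $\theta$, approximates a semimeasure $Q_\theta$ from below. Then $-\log M(z)\le-\log Q_\theta(z)+\KC(\theta)\log2+O(1)$ for all $z$.
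\end{enumerate}
\end{lemma}

We also use $\KC(\theta,f)\le\KC(\theta)+\KC(f\mid\theta)+O(1)$.

\section{Singular learning theory}\label{app:slt}

\begin{theorem}[{Hironaka; see \cite[Theorem~2.3]{Watanabe}}]\label{thm:resolution}
Let $H\ge0$ be real analytic and not identically zero near $w\in\bb R^d$, with $H(w)=0$. There is a proper real analytic map $\pi$ from a $d$-dimensional manifold to a neighbourhood of $w$, which is an isomorphism away from the zeros of $H$, with the following property. Each point of $\pi^{-1}(w)$ is the centre of a chart in which
\[
H\circ\pi=\prod_iu_i^{2a_i},\qquad\det\pi'=\beta(u)\prod_iu_i^{l_i},\qquad\beta(0)\ne0.
\]
Finitely many such charts cover $\pi^{-1}(w)$. By change of variables, $H^{-t}$ is integrable near $w$ exactly when $t$ is less than the minimum of $(l_i+1)/(2a_i)$, taken over these charts and over the $i$ with $a_i>0$.
\end{theorem}

Consider a sequence model, either direct with positive probabilities at $w$, or softmax with one logit in each context normalised to zero. Average the Kullback--Leibler divergence from $p(\cdot\mid x,F(w))$ to $p(\cdot\mid x,F(w'))$ over a distribution of full support on $\mathcal X$. For $w'$ near $w$, the result lies between two positive multiples of $H_w(w')$. So Definition~\ref{def:llc} gives the local learning coefficient of \cite{Lau} for data generated at $w$.

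Now consider an i.i.d.\ model on a compact set $W$, with bounded prior density $\varphi$, true distribution $q$ and optimal parameter $w_0$. Put
\[
K(w)=\bb E_q\log\frac{p(X\mid w_0)}{p(X\mid w)}.
\]
Watanabe's coefficient $\lambda$ is defined by the requirement that $-\lambda$ be the largest pole of $\zeta(t)=\int_WK^t\varphi$. His hypothesis of \emph{relatively finite variance} is that $\bb E_q\log^2\frac{p(X\mid w_0)}{p(X\mid w)}\le c_0K(w)$ on $W$, for some $c_0>0$.

\begin{lemma}\label{lem:compare}
Suppose the model is direct and polynomial, $q$ has full support, and the variance is relatively finite. Then some $w\in W$ with $F(w)=F(w_0)$ satisfies $\lambda(w)\le\lambda$.
\end{lemma}

\begin{proof}
Since $|\log a-\log a'|\ge|a-a'|$ on $(0,1]$, the hypotheses give $K\ge cH_{w_0}$ on $W$ for some $c>0$. On the compact set $W_0=W\cap F^{-1}(F(w_0))$ we have $H_w=H_{w_0}$. So $\lambda(\cdot)$ is lower semicontinuous on $W_0$ and attains a minimum $\lambda_0$ there. For $t<\lambda_0$ the function $H_{w_0}^{-t}$ is integrable near every point of $W$, and hence $\int_WK^{-t}\varphi<\infty$. Thus $\zeta$ has no pole with real part greater than $-\lambda_0$.
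\end{proof}

\section{Algebraic geometry}\label{app:ag}

For a nonzero ideal sheaf $\mathfrak a$ on a smooth complex variety and a rational $\kappa>0$, write $\mathcal J(\mathfrak a^\kappa)$ for the multiplier ideal \cite[Chapter~9]{Laz}. It is a coherent algebraic ideal sheaf.

\begin{theorem}\label{thm:multiplier}
\leavevmode
\begin{enumerate}
\item If $\mathfrak a$ is generated on $\bb C^d$ by polynomials $g_j$, then the zero set of $\mathcal J(\mathfrak a^\kappa)$ is $\NI(g,\kappa)$ \textup{\cite[Section~9.3.D]{Laz}}.
\item For a general hyperplane $L$, and hence for a general affine subspace $L$ of any positive dimension, $\mathcal J((\mathfrak a\mathcal O_L)^\kappa)=\mathcal J(\mathfrak a^\kappa)\mathcal O_L$ \textup{\cite[Section~9.5.A]{Laz}}.
\item \textup{(Nadel vanishing.)} Let $\mathfrak a$ be a nonzero ideal sheaf on $\bb P^e$ generated by forms of degree $E$. For every integer $t>\kappa E$ and every $i>0$,
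\[
H^i\bigl(\bb P^e,\mathcal J(\mathfrak a^\kappa)(t-e-1)\bigr)=0
\]
\textup{\cite[Corollary~9.4.15]{Laz}}.
\item Given $\kappa$ and generators of $\mathfrak a$ with rational coefficients, one can compute generators of $\mathcal J(\mathfrak a^\kappa)$ with rational coefficients \textup{\cite{Shibuta}}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:bezout}
Let $X$ be a variety.
\begin{enumerate}
\item If $X'\subseteq X$ is cut out by $t$ polynomials of degree at most $E$, where $E\ge1$, then $\deg X'\le\deg X\cdot E^{\min(t,\dim X)}$ \textup{\cite{Heintz,HS}}.
\item If a polynomial map $F$ of degree at most $D$ has Jacobian rank at most $r$ at every point of $X$, then the Zariski closure of $F(X)$ has dimension at most $r$ and degree at most $D^r\deg X$.
\item If $\dim X\le r$, then the restrictions to $X$ of the polynomials of degree at most $\tau$ form a space of dimension at most $\deg X\cdot\binom{\tau+r}r\le\deg X\cdot(\tau+1)^r$ \textup{\cite{Chardin}}.
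\end{enumerate}
\end{theorem}

In (2) and (3) it suffices to treat irreducible $X$. The dimension bound in (2) is generic smoothness. For the degree bound, let $V$ be the closure of $F(X)$. A general affine subspace of codimension $\dim V$ meets $V$ in $\deg V$ points, all of which lie in $F(X)$. By (1) its preimage in $X$ has at most $D^{\dim V}\deg X$ components, and $F$ maps each component to a single point.

\end{document}
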